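# The Limits of Single-Stack Products for Reordered Recursive Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a product of recursive programs can verify if it must run on one stack. Cheng and Farzan build such products from *well-nested* alignments, and report that these fail on two Fibonacci procedures that differ in the order of their calls. We consider procedures that evaluate a recurrence $u_n=u_{n-d_1}+\dots+u_{n-d_k}$ with $\gcd(d_1,\dots,d_k)=1$. We allow *every context-free set of syntactic alignments*, and every proof by summaries in Presburger arithmetic. For two calls with decrements $p<q$, no well-nested product proves that the calls can be swapped, and a context-free product proves it exactly when $(p,q)$ is $(1,2)$, $(1,3)$ or $(1,5)$. For any reordering, a proof can exist only if two self-similar subdivisions of the unit interval have the same cut points. This condition is decidable, and it is sufficient when the characteristic polynomial is irreducible up to distinct cyclotomic factors. It implies that a swap of two adjacent unequal calls is provable only if the growth rate is a *Pisot number*. We also show that no fixed amount of ill-nesting covers all provable instances.

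## 1 Introduction

A hypersafety property constrains several program runs at once. Equivalence is a familiar case: two procedures that receive the same input must return the same output. A standard way to verify such a property is to interleave the runs in a *product program* [3] and pass the product to a safety verifier. With a good interleaving, linear assertions often suffice even when the procedures compute nonlinear functions.

Recursion complicates this, because each component has its own stack and the verifier expects only one. Cheng and Farzan [5] solve the problem by keeping only *well-nested* interleavings, in which calls of different components never partially overlap. Their products verify 98 of 103 benchmarks. One failure is the equivalence of two Fibonacci procedures whose recursive calls are swapped. They attribute it to a need to reorder the calls, which an interleaving cannot do.

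Consider the following procedures, with operands evaluated from left to right. The case $q=2$ is Fibonacci.

```
F1(n): if n <= 0 return 1 else return F1(n-1) + F1(n-q)
F2(n): if n <= 0 return 1 else return F2(n-q) + F2(n-1)
```

Take $q=2$ and unfold the call with argument $n-1$ once in each procedure. Both now make three calls, with arguments $n-2$, $n-3$, $n-2$, *in the same order*. Write $A,B,A$ for these calls, and brackets for the two unfolded calls. The runs have the shapes $[\,A\,B\,]\,A$ and $A\,(\,B\,A\,)$, and they can be aligned as

$$[\ A\ (\ B\ ]\ A\ ).$$

Nothing has been reordered, and this step preserves the summary "equal arguments give equal results". The alignment is not well-nested. However, the crossing is confined to one step of the recursion, so one stack can still execute it.

This raises the question of how much is gained by allowing *every* set of alignments that a recursive program can generate, that is, every context-free one. We answer it for procedures that evaluate linear recurrences. As in [5], our products are syntactic: they interleave statements and add no guards or ghost variables. Proofs consist of summaries in Presburger arithmetic, with quantifiers allowed. For the example, the answer is irregular:

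| Does a proof exist for | $q=2$ | $q=3$ | $q=4$ | $q=5$ | $q\ge6$ |
|---|---|---|---|---|---|
| some well-nested product? | no | no | no | no | no |
| some single-stack product? | **yes** | **yes** | no | **yes** | no |

Our main contribution is the lower bound behind this table. In Section 3, we show that a proof forces the two components to advance at almost the same rate, while a single stack limits how many of their calls can cross. In Section 4, we turn these facts into a geometric obstruction. Each order of the calls defines a recursive subdivision of $[0,1]$, and a proof requires the two subdivisions to have the same cut points.

Our second contribution is a matching construction (Section 5). If the cut points agree and the characteristic polynomial is irreducible up to distinct cyclotomic factors, we build a product and its proof. We also show that agreement of the cut points is decidable.

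In Section 6, we derive three consequences. Swapping two adjacent unequal calls is provable only for Pisot growth rates. Among two-call recurrences with distinct coprime decrements, exactly three are provable. Finally, the amount of crossing that a proof needs is unbounded. Proofs are in Appendix A.

## 2 Background

### 2.1 Recurrence Programs

A *call list* is a sequence $d=(d_1,\dots,d_k)$ of $k\ge2$ positive integers with greatest common divisor 1. Let $m=\max_j d_j$. The procedure $F_d(n)$ returns 1 if $n\le0$. Otherwise it calls $F_d(n-d_1),\dots,F_d(n-d_k)$ in this order and returns the sum. It therefore computes

$$u_n=1\quad(n\le0),\qquad u_n=\sum_j u_{n-d_j}\quad(n>0).$$

A stack frame is a pair $(n,s)$ of integers, called the *counter* and the *accumulator*. There are four kinds of statements:

- $b$ assumes $n\le0$ and increments $s$.
- $g$ assumes $n>0$.
- The call $c_i$ pushes $(n-i,0)$.
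- The return $r$ pops a frame and adds its accumulator to that of the frame below.

The set $P_d$ of syntactic runs, feasible or not, is generated by

$$B\to b\ \mid\ g\,c_{d_1}B\,r\cdots c_{d_k}B\,r .$$

An *instance* is a pair $(d,e)$ in which $e$ is a permutation of $d$. The second component $P_e$ has its own stack, and we put bars on its symbols. A *configuration* is a pair of stacks. The property to be verified is

$$\{n=\bar n\wedge s=\bar s=0\}\quad P_d\parallel P_e\quad\{s=\bar s\},$$

and it holds for every instance.

The *characteristic polynomial* $\chi(x)=x^m-\sum_jx^{m-d_j}$ has a unique positive root $\beta>1$, the *growth rate*. By the Perron–Frobenius theorem, all other roots have modulus less than $\beta$, and $u_n/\beta^n$ tends to a positive constant.

### 2.2 Alignments and Reductions

The shuffle $P_d\parallel P_e$ consists of all interleavings of a run of $P_d$ with a run of $P_e$. A *reduction* is a subset that contains at least one interleaving of every such pair [5, 7].

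We match calls and returns within their own component. In a factor of a word, a call or return is *pending* if its partner lies outside the factor. A word is *well-nested* if no two calls of different components appear with their returns in the order call, other call, return, other return.

## 3 Single-Stack Products

### 3.1 Products and Their Proofs

**Definition 3.1 (Single-Stack Product).** A *product* for $(d,e)$ is a context-free grammar, without useless symbols, whose language is a reduction of $P_d\parallel P_e$. It is *well-nested* if all its words are.

The visibly pushdown reductions of [5] are well-nested products. Other products can also be read as ordinary recursive programs, for the following reason.

**Proposition 3.2.** *For every product there is a constant $W$ such that each word derived from a nonterminal has at most $W$ pending calls and $W$ pending returns in each component. In each component, the difference between these two numbers depends only on the nonterminal.*

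For a nonterminal $X$ and a component, let $a$ be the largest number of pending returns in a word derived from $X$. Every such word touches only the top $a+1$ frames of that component's stack, and it replaces them by a fixed number of frames. We call these frames, for both components together, the *input window* and the *output window* of $X$. Thus $X$ is a procedure that takes one window as its argument and returns the other.

**Definition 3.3 (Proof).** A *summary* for $X$ is a Presburger formula $S_X$ over its two windows. We read it as a relation on configurations that leaves all other frames unchanged. For a letter $a$, let $S_a$ be its semantics. A *proof* is a choice of summaries such that:

1. For each production $X\to Y_1\cdots Y_l$, we have $S_{Y_1};\cdots;S_{Y_l}\subseteq S_X$ on configurations high enough to contain the input window of $X$.
2. The precondition and the summary of the start symbol imply the postcondition.

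An instance is *provable* if some product for it has a proof.

Each production is one constrained Horn clause. For the grammars of [5], every window has one frame per component, and Definition 3.3 is their grammar encoding. A Presburger solution $(I_p)$ of their automaton encoding also gives a proof. The well-matched paths from state $p$ to state $q$ receive the summary "for all values of the encoding's ghost variables, $I_p$ of the input implies $I_q$ of the output".

### 3.2 Two Constraints on Alignments

The first constraint comes from the stack.

**Definition 3.4 (Crossing Number).** A word has a *crossing of order $K$* if there are $K$ nested calls of one component and $K$ nested calls of the other whose letters appear in this order: the calls of the first group, the calls of the second, the returns of the first, the returns of the second. The *crossing number* of a product is the supremum of these orders over its words.

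Well-nested products have crossing number 0.

**Proposition 3.5.** *Every product has a finite crossing number.*

The second constraint comes from the proof. For each $N\ge1$, each component has exactly one run that is feasible from the frame $(N,0)$. Fix a word $w_N$ of the product that interleaves these two runs. For a factor $v$, let $\Delta(v)$ be the number of letters $b$ in $v$ minus the number of letters $\bar b$.

**Lemma 3.6 (Synchrony).** *If the product has a proof, then $|\Delta(x)|=O(N^2)$ for every prefix $x$ of $w_N$.*

Intuitively, a summary must determine the net effect of its nonterminal exactly, and Presburger formulas define only functions of linear growth. Each component executes $u_N=\Theta(\beta^N)$ base cases, so a lag of $O(N^2)$ is negligible.

## 4 A Geometric Lower Bound

We represent a call by the fraction of the whole computation that it occupies.

**Definition 4.1 (Intervals and Cuts).** Put $\lambda_j=\beta^{-d_j}$, $t_j=\lambda_1+\dots+\lambda_{j-1}$ and $f_j(x)=t_j+\lambda_jx$. The *$d$-intervals* are $[0,1]$ and its images under compositions of the $f_j$. They form a $k$-ary tree under inclusion. An interval of length $\beta^{-\ell}$ has *level* $\ell$. The endpoints of the $d$-intervals are the *$d$-cuts*, and $C(d)$ is the set of them.

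To *normalize* by an interval is to apply the increasing affine map from it onto $[0,1]$. Normalizing by a $d$-interval maps the $d$-intervals and $d$-cuts inside it onto all $d$-intervals and $d$-cuts.

A point fails to be a cut exactly when it is interior to arbitrarily short $d$-intervals. Equivalently, let $T_d$ be the map that acts as $f_j^{-1}$ on $[t_j,t_j+\lambda_j)$. Then $x\in[0,1)$ is a cut exactly when its orbit under $T_d$ reaches 0.

By Lemma 3.6, an alignment that has a proof must respect this geometry.

**Lemma 4.2.** *Suppose that a product has a proof. Let $[x_1,y_1]\supsetneq\dots\supsetneq[x_K,y_K]$ be $d$-intervals and $[\bar x_1,\bar y_1]\supsetneq\dots\supsetneq[\bar x_K,\bar y_K]$ be $e$-intervals with*

$$x_K<\bar x_1,\qquad \bar x_K<y_K,\qquad y_1<\bar y_K .$$

*Then the crossing number of the product is at least $K$. The same holds with $d$ and $e$ exchanged.*

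A cut of one list that is not a cut of the other produces such intervals for every $K$. This gives the lower bound.

**Theorem 4.3 (Lower Bound).** *If $(d,e)$ is provable, then $C(d)=C(e)$.*

**Example 4.4.** Let $d=(2,3)$, $e=(3,2)$ and $\alpha=1/\beta$, so that $\alpha^2+\alpha^3=1$. We also have $\alpha+\alpha^5=1$, because $x^5+x-1=(x^3+x^2-1)(x^2-x+1)$. The point $\alpha^3$ is an $e$-cut. For the maps of $d$,

$$f_1f_2(\alpha^3)=\alpha^4+\alpha^8=\alpha^3 .$$

So $\alpha^3$ is interior to $(f_1f_2)^n[0,1]$ for every $n$, and it is not a $d$-cut. This instance is not provable. ∎

For well-nested products, the case $K=1$ of Lemma 4.2 is already an obstruction.

**Theorem 4.5 (Lower Bound for Well-Nested Products).** *Suppose that $e$ is obtained from $d$ by swapping two adjacent unequal entries, or that $\chi$ is irreducible and $e\ne d$. Then no well-nested product has a proof.*

## 5 Constructing Products

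We now prove a converse of Theorem 4.3. Throughout the construction, assume $C(d)=C(e)$. The product follows the recursion of the first component, and records where the current call lies in the recursion tree of the second.

### 5.1 Types

The *type* of an interval $I$ is its image under normalization by the smallest $e$-interval that contains $I$.

**Lemma 5.1.** *If $C(d)=C(e)$, then the $d$-intervals have finitely many types, and the endpoints of these types are $e$-cuts.*

For a type $J$, divide $J$ into parts $J_1,\dots,J_k$ in the proportions $\lambda_1,\dots,\lambda_k$, and let $J_j^*$ be the type of $J_j$. If a $d$-interval has type $J$, its children have types $J_1^*,\dots,J_k^*$.

### 5.2 The Grammar

Associate $\bar B$ with $[0,1]$. To *expand* an $e$-interval is to apply the recursive production to its occurrence of $\bar B$, and to associate the new occurrences with its children.

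Given a type $J$, expand the finitely many $e$-intervals that have an endpoint of $J$ in their interior. The remaining occurrences of $\bar B$ that lie inside $J$ are the maximal $e$-intervals in $J$, and they tile $J$. Let $\pi_J$ be the factor of the sentential form that runs from the first of them to the last. In particular, $\pi_{[0,1]}=\bar B$.

Continue by expanding, parents first, the $e$-intervals inside $J$ that have an endpoint of some $J_j$ in their interior. This gives forms $\pi_J=\pi^0,\pi^1,\dots,\pi^h$. By self-similarity,

$$\pi^h=y_0\,\pi_{J_1^*}\,y_1\cdots\pi_{J_k^*}\,y_k$$

for some terminal words $y_0,\dots,y_k$. For $i<h$, let $\hat\pi^i$ be $\pi^i$ with the occurrence that is expanded next replaced by $\bar b$.

The grammar has the productions of $B$ and $\bar B$, the start symbol $X_{[0,1]}$, and the following productions for each type $J$:

$$\begin{aligned}
X_J&\to g\,y_0\;c_{d_1}X_{J_1^*}\,r\,y_1\cdots c_{d_k}X_{J_k^*}\,r\,y_k, &&(1)\\
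X_J&\to b\,\pi_J, &&(2)\\
X_J&\to B\,\hat\pi^i\qquad(0\le i<h). &&(3)
\end{aligned}$$

Production (1) performs the alignment. Productions (2) and (3) fall back on sequential composition when a component reaches a base case. At that point the arguments are bounded above, so a finite table describes the remaining calls.

Call $\chi$ *almost irreducible* if it is the minimal polynomial of $\beta$ times a divisor of $x^R-1$ for some $R\ge1$. Under this assumption, the two sides of $X_J$ differ by an eventually periodic amount, which a summary can express.

**Theorem 5.2 (Characterization).** *If $\chi$ is almost irreducible, then $(d,e)$ is provable if and only if $C(d)=C(e)$.*

**Proposition 5.3.** *Given any instance, it is decidable whether $C(d)=C(e)$.*

## 6 Which Reorderings Are Provable?

### 6.1 The Pisot Obstruction

A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates all have modulus less than 1.

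**Theorem 6.1 (Pisot Obstruction).** *Suppose that $e$ is obtained from $d$ by swapping two adjacent unequal entries. If $(d,e)$ is provable, then $\beta$ is a Pisot number.*

The reason is that a conjugate outside the unit circle turns the set of cuts into a continuous curve. The swap would change the integral of that curve.

The Pisot condition is not sufficient. The instance of Example 4.4 is unprovable, although it has the same growth rate as the last provable case below.

**Theorem 6.2 (Two Calls).** *Let $p<q$ be coprime, $d=(p,q)$ and $e=(q,p)$. No well-nested product has a proof. Some product has a proof if and only if $(p,q)\in\{(1,2),(1,3),(1,5)\}$.*

### 6.2 An Infinite Hierarchy

The Fibonacci alignment departs only slightly from well-nestedness. One might therefore hope that a fixed relaxation of well-nestedness captures all single-stack proofs. It does not.

**Theorem 6.3 (Crossing Hierarchy).** *For every $K\ge1$ there is a provable instance, with all decrements in $\{1,2\}$, for which every product that has a proof has crossing number at least $K$.*

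### 6.3 Discussion and Limitations

**When reordering is needed.** Every instance is easy if a proof may pair the calls in any order: pair the calls that have equal decrements. Theorem 6.2 therefore separates such proofs from all syntactic single-stack products. It also refines the diagnosis in [5]. For Fibonacci, the obstacle is well-nestedness and no reordering is needed. For every two-call instance outside the three listed, no choice of product helps.

**The assertion language.** Some restriction on summaries is necessary, since sequential composition has a proof once $u_n$ can be named. The lower bounds use Presburger arithmetic only through the growth of its definable functions. They hold for any first-order extension whose definable functions are polynomially bounded.

**What is not covered.** We fix one presentation of the procedures, and we do not treat products that add guards, ghost variables or auxiliary runs. We prove sufficiency only for almost irreducible $\chi$, and the Pisot obstruction only for adjacent swaps.

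## 7 Related Work

The closest work is that of Cheng and Farzan [5], from which we take the language-theoretic view of recursive products and the motivating example. Their well-nested shuffle is the largest product in which every call pushes a frame and every return pops the matching one. Our products also let one frame hold boundedly many frames of the components. They observe the Fibonacci failure experimentally and prove no lower bound for it.

**Relational verification.** Predicate pairing [6], synchronization of Horn clauses [11] and relational invariants [12] work on a symbolic encoding, where calls can be unfolded or rearranged. Unfolding to expose matching calls, as in our introduction, is standard in that line of work. Shemer et al. [15] search for alignments of iterative programs relative to a given assertion language. Nagasamudram and Naumann [13] study when a relational logic captures all proofs based on a class of alignments. Our question is whether any single-stack alignment admits a proof in a fixed language.

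**Context-free shuffles.** Proposition 3.2 is the classical argument used by Knuth [9] for parenthesis languages. Barloy et al. [2] study which regular schedules preserve context-freeness, and Silva [17] relates crossing arcs to the context-freeness of intersections. These works concern languages and do not address the existence of proofs.

**Subdivisions and numeration.** The coincidence of the two Fibonacci unfoldings is the "basic move" in the golden-ratio Thompson group [4]. Molyneux [10] studies tree pairs for other algebraic slopes. Those trees may mix orders of subdivision, whereas each of our programs is tied to one order. Our types resemble the overlaps of Solomyak [18], and proving finiteness by bounding conjugates follows Schmidt [14]. The positive cases of Theorem 6.2 rely on finiteness theorems of Frougny and Solomyak [8] and of Akiyama [1].

## A Proofs

Let $\Phi$ be the sum of the accumulators on the first stack minus the sum of those on the second. Executing a word $v$ increases $\Phi$ by $\Delta(v)$.

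### A.1 Lower Bounds

**Proof of Proposition 3.2.** For each nonterminal $X$, fix terminal words $x,y$ such that the start symbol derives $xXy$. If $X$ derives $v$, then both projections of $xvy$ are well-matched. So in each component $v$ has at most $|x|$ pending returns and at most $|y|$ pending calls. Its number of calls minus returns is determined by $x$ and $y$. ∎

**Proof of Proposition 3.5.** The claim concerns only the language, so assume Chomsky normal form, and take $W$ from Proposition 3.2. Suppose that a word has a crossing of order $K>W$. Consider the lowest node of its derivation tree that covers the innermost call of the first group and the matching return.

The right child of this node covers that return and none of the calls of the first group. It cannot cover the outermost return of the first group, since it would then have $K$ pending returns. So the node ends before that outermost return. It therefore covers all $K$ calls of the second group and none of their returns, which contradicts $K>W$. ∎

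**Proof of Lemma 3.6.** *Step 1: a factor derived from a nonterminal has $|\Delta|=O(N)$.*

Write the input and output windows of $X$ as $(\nu_0,\sigma_0)$ and $(\nu_1,\sigma_1)$, with counters $\nu_i$ and accumulators $\sigma_i$. Define the Presburger formula

$$\psi_X(\nu_0,\nu_1,\delta)\ :=\ \forall\sigma_0\,\exists\sigma_1.\ \ S_X(\nu_0,\sigma_0,\nu_1,\sigma_1)\ \wedge\ \Phi(\sigma_1)-\Phi(\sigma_0)=\delta .$$

Let $w_N=xvy$, where $v$ is the yield of a node labelled $X$. Let $\nu_0,\nu_1$ be the window counters before and after $v$ in the actual execution. We claim that $\delta=\Delta(v)$ is the only solution of $\psi_X(\nu_0,\nu_1,\delta)$.

Guards read only counters. Hence $v$ can be executed from $(\nu_0,\sigma_0)$ for every $\sigma_0$. It ends with counters $\nu_1$ and increases $\Phi$ by $\Delta(v)$. By condition 1 of Definition 3.3, $S_X$ contains the semantics of $v$. So $\Delta(v)$ is a solution.

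Conversely, let $\delta$ be a solution. Execute $x$, and then take the step of $S_X$ that $\psi_X$ provides for the actual accumulators. The resulting configuration has the same counters as the actual one after $v$, so $y$ can be executed from it. The final value of $s-\bar s$ is $\Delta(x)+\delta+\Delta(y)$.

By condition 1, this composite execution satisfies the summary of the start symbol. By condition 2, the final value is therefore 0. Since also $\Delta(w_N)=u_N-u_N=0$, we get $\delta=\Delta(v)$.

The partial function that maps $(\nu_0,\nu_1)$ to the unique solution of $\psi_X$, where there is one, is Presburger-definable. Such a function is piecewise affine with finitely many pieces. All actual counters lie in $(-m,N]$, so $|\Delta(v)|=O(N)$.

*Step 2: a prefix is a concatenation of $O(N)$ such factors and letters.*

Fix a position $t$, and consider the path from the root of the derivation tree to $t$. The prefix before $t$ is the concatenation of the yields of the left siblings of nodes on this path. Productions have bounded length. It therefore suffices to show that the nodes on the path have $O(N)$ distinct starting positions.

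Let $p$ be such a starting position. Between $p$ and $t$, each component has at most $W$ pending returns. So the activation on top of its stack at $p$ lies at most $W$ generations below an activation that is still open at $t$.

At most $N+1$ activations of that component are open at $t$. Each has $O(1)$ descendants within $W$ generations, and each activation is on top at no more than $k+2$ points of the component's run. Hence the number of letters that the component has executed before $p$ takes $O(N)$ values. Both of these numbers are nondecreasing along the path, and together they determine $p$. So $p$ takes $O(N)$ values. ∎

**Proof of Lemma 4.2.** Fix a $d$-interval other than $[0,1]$, of level $\ell$. For large $N$, it corresponds to a call with argument $N-\ell$ in the first run. Count the letters $b$ before this call and before its return, and divide both counts by $u_N$. Since $u_{N-i}/u_N\to\beta^{-i}$, the two ratios tend to the endpoints of the interval. The same holds for $e$-intervals in the second run.

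Take a call or return of one component with limit $x$, and one of the other component with limit $x^*>x$. By Lemma 3.6, when the first event occurs, the other component has executed $(x+o(1))u_N$ base cases. So for large $N$ the first event precedes the second in $w_N$.

The hypotheses imply that none of the $2K$ intervals is $[0,1]$. Their three inequalities give the three comparisons required for a crossing of order $K$. ∎

**Proof of Theorem 4.3.** By symmetry, suppose that $y\in C(d)\setminus C(e)$. Then $0<y<1$, and $y$ is the right endpoint of a $d$-interval. Passing repeatedly to the last child gives $K$ nested $d$-intervals that end at $y$.

The point $y$ is interior to arbitrarily short $e$-intervals. Choose $K$ nested ones, all shorter than the smallest of these $d$-intervals. The hypotheses of Lemma 4.2 hold. As $K$ is arbitrary, this contradicts Proposition 3.5. ∎

**Proof of Theorem 4.5.** By Lemma 4.2 with $K=1$, it suffices to find a $d$-interval and an $e$-interval whose interiors meet and such that neither contains the other.

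For an adjacent swap, let $\lambda>\mu$ be the lengths of the two swapped intervals. For some $t$, one list has the interval $[t,t+\lambda]$ and the other has $[t+\mu,t+\mu+\lambda]$. These are as required.

Now let $\chi$ be irreducible. Let $j$ be the first index where the lists differ, say with $d_j<e_j$. The $j$-th children of $[0,1]$ for the two lists start at the same point, and the one for $d$ is longer. If there is no pair as required, this child is a union of at least two children for $e$. Then $\beta^{-d_j}$ is a sum of terms $\beta^{-e_i}$ with $d_j<e_i\le m$. Multiplying by $\beta^m$ gives a monic equation for $\beta$ of degree $m-d_j<m$, a contradiction. ∎

### A.2 The Construction

For a conjugate $\beta'$ of $\beta$, write $x\mapsto x'$ for the corresponding embedding of $\mathbb Q(\beta)$ into $\mathbb C$.

**Lemma A.1.**

1. *No conjugate of $\beta$ has modulus 1.*
2. *An endpoint of a $d$-interval or $e$-interval of level $\ell$ has the form $\sum_{i=0}^{\ell+m}a_i\beta^{-i}$, with integers $0\le a_i\le k$.*
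3. *If $|\beta'|>1$, then every cut $x$ satisfies $|x'|\le H:=k/(1-|\beta'|^{-1})$.*

*Proof.* Suppose that $z$ is a conjugate with $|z|=1$. Then its complex conjugate $1/z$ is also a conjugate of $\beta$. The minimal polynomial thus shares a root with its reciprocal polynomial, so $1/\beta$ is one of its roots. This is a second positive root of $\chi$, which is impossible.

The left endpoint of a $d$-interval is a sum of terms $\beta^{-\ell_0-d_j}$, where $\ell_0<\ell$ is the level of a proper ancestor and $j<k$. Each pair of an ancestor and an index $j$ occurs at most once. Distinct ancestors have distinct levels, so each exponent occurs at most $k-1$ times. The right endpoint adds $\beta^{-\ell}$. The same argument applies to $e$, which proves (2). Summing a geometric series gives (3). ∎

**Proof of Lemma 5.1.** The endpoints of a type are normalized $e$-cuts, and hence $e$-cuts. It remains to prove finiteness.

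Let $Z$ be the set of numbers $z=\beta^\ell(y-x)$, where $[x,x+\beta^{-\ell}]$ is a $d$-interval that contains $y$, and $y$ is an endpoint of an $e$-interval of level at most $\ell+m$. Since $C(e)=C(d)$, we have $Z\subseteq C(d)$. By Lemma A.1(2),

$$z=\sum_{i=0}^{\ell+2m}a_i\beta^{\ell-i},\qquad |a_i|\le k .$$

So $\beta^{2m}z$ is an algebraic integer. If $|\beta'|<1$, the formula bounds $|z'|$ independently of $\ell$. If $|\beta'|>1$, Lemma A.1(3) bounds it. There are no other conjugates. A number field has only finitely many algebraic integers whose conjugates all obey a given bound, so $Z$ is finite. As $Z$ consists of $d$-cuts, there is a $D$ such that no point of $Z$ is interior to a $d$-interval of level greater than $D$.

Let $I$ be a $d$-interval of level $\ell$. Let $E$ be the smallest $e$-interval that contains $I$, and let $\ell_E\le\ell$ be its level. No child of $E$ contains $I$, so some endpoint $y$ of a child of $E$ is interior to $I$.

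Let $I_0$ be the largest $d$-interval that contains $I$ and has level $\ell_0\ge\ell_E$. Then $\ell_0<\ell_E+m$. Normalizing by either $I_0$ or $I$ sends $y$ into $Z$. Normalizing by $I_0$ sends $I$ to a $d$-interval of level $\ell-\ell_0$, so $\ell-\ell_0\le D$. Hence $\ell-\ell_E<D+m$.

The type of $I$ is determined by $\ell-\ell_E$, the normalized position of $y$ in $E$, and the normalized position of $y$ in $I$. Each of these takes finitely many values. ∎

**Proof of Theorem 5.2.** Necessity is Theorem 4.3. For sufficiency, take the grammar of Section 5.2, which is finite by Lemma 5.1, and discard its useless symbols.

*The language is a reduction.* By induction on derivations, every word of $X_J$ interleaves a word of $B$ with a word of $\pi_J$.

Conversely, take a word $\rho$ of $B$ and a word $\bar\rho$ of $\pi_J$. We show by induction on $|\rho|$ that $X_J$ derives an interleaving of them. The word $\bar\rho$ is derived from some $\hat\pi^i$ or from $\pi^h$. In the first case, use (3). In the second case, use (2) if $\rho=b$, and otherwise use (1) and the induction hypothesis. Taking $J=[0,1]$ shows that the grammar is a product.

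*The summaries.* Fix a type $J$ and an integer $t$. Define the *expected counter* of an $e$-interval $A$ as the integer

$$n_A=t+\log_\beta(|A|/|J|),$$

and put $\delta_J(t)=u_t-\sum_Au_{n_A}$, where $A$ ranges over the maximal $e$-intervals in $J$.

The function $\delta_J$ is Presburger-definable. For $t\le0$ it is constant, because $n_A\le t$ for these intervals. For large $t$, note that their lengths sum to $|J|$. Therefore $\beta$ is a root of

$$Q(x)=x^L-\sum_Ax^{L+\log_\beta(|A|/|J|)},$$

which is a polynomial when $L$ is large. Since $\chi$ is almost irreducible, it divides $(x^R-1)Q(x)$. The sequence $u$ eventually satisfies the recurrence of every multiple of $\chi$. Hence $\delta_J(t+R)=\delta_J(t)$ for all large $t$.

On the first stack, each window of $X_J$ is one frame. On the second stack, the input window consists of the frames of the $e$-intervals on the path from $[0,1]$ to the first maximal $e$-interval in $J$. The output window is the path to the last one.

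Let $t$ be the input counter on the first stack. The summary of $X_J$ states that, *if* the input counters on the second stack are the expected ones, then:

- (i) the output counter on the first stack is $t$, and those on the second stack are the expected ones;
- (ii) for each letter $\bar g$ in $\pi_J$, the expected counter of its interval is positive;
- (iii) $\Phi$ increases by $\delta_J(t)$.

The summary of $B$ states that the counter $n$ is unchanged and that, if $n\le M$, the accumulator increases by $u_n$. The summary of $\bar B$ is the same. For any constant $M$, these two summaries are Presburger-definable and satisfy condition 1. Choose $M\ge0$ at least as large as $\log_\beta(|J|/|A|)$ for every type $J$ and every interval $A$ expanded in passing from $\pi^0$ to $\pi^h$.

*Verification.* Assume that the input counters are the expected ones. A call of the second component lowers the counter by exactly the increase in level, so the new frame also has its expected counter. We use one further fact: if $n_A>0$, then $u_{n_A}$ is the sum of the corresponding values over the children of $A$. So expanding an interval with a positive counter does not change the sum in $\delta_J(t)$.

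Consider production (1). The letter $g$ gives $t>0$. Since $|J_j|=\beta^{-d_j}|J|$, the expected counters for $(J_j^*,t-d_j)$ agree with those for $(J,t)$. By induction on $j$, using (i), each $X_{J_j^*}$ is entered with its expected counters, and (i) holds for $X_J$.

Each $\bar g$ in $\pi^h$ lies in some $y_j$, where it is executed, or in some $\pi_{J_j^*}$, where (ii) applies. So all these letters have positive counters, and (ii) holds for $X_J$. Finally, $\Phi$ increases by $\sum_j\delta_{J_j^*}(t-d_j)$. This equals $\delta_J(t)$, by the recurrence at $t$ and at the expanded intervals.

Consider productions (2) and (3). All terminals of $\pi_J$ are executed explicitly, and $B$ and $\bar B$ preserve counters. This gives (i) and (ii). The base-case letter gives $t\le0$ in (2), and $t\le M$ in (3).

Every occurrence of $B$ or $\bar B$ is entered with a counter $n\le t\le M$, so it adds exactly $u_n$ to its accumulator. The base-case letter adds 1, which is also $u_n$ for its counter $n$. The guards of all expansions in the production are executed. Hence $\Phi$ increases by $\delta_J(t)$.

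For $J=[0,1]$, the precondition gives the expected counters and $\Phi=0$, and $\delta_J=0$. The postcondition follows. ∎

**Proof of Proposition 5.3.** First, we can decide whether a point $x\in\mathbb Z[1/\beta]\cap[0,1)$ is an $e$-cut. Its orbit under $T_e$ stays in $\beta^{-L}\mathbb Z[\beta]$ for a fixed $L$. For $|\beta'|<1$, the conjugates of the orbit are bounded, because each step acts on them as one of finitely many affine contractions.

If some conjugate with $|\beta'|>1$ exceeds the bound of Lemma A.1(3), then $x$ is not a cut, since the iterates of a cut are cuts. If this never happens, the orbit is finite. We then detect a repetition and check whether 0 was reached.

Now enumerate the types breadth-first from $[0,1]$, testing whether their endpoints are $e$-cuts. In parallel, do the same with $d$ and $e$ exchanged. If $C(d)=C(e)$, both enumerations end by Lemma 5.1, and all tests succeed. Otherwise some cut of one list is not a cut of the other. The type of an interval with that endpoint is eventually reached and fails its test. ∎

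### A.3 Consequences

**Proof of Theorem 6.1.** By Theorem 4.3, $C(d)=C(e)$. Call this set $C$. If $\beta$ is not a Pisot number, then by Lemma A.1(1) it has a conjugate with $1<|\beta'|<\beta$. Define $\gamma(x)=x'$ for $x\in C$.

Two cuts in a $d$-interval of level $\ell$ differ by $\beta^{-\ell}$ times a difference of cuts. So their images under $\gamma$ differ by at most $2H|\beta'|^{-\ell}$. For each $i$, any two sufficiently close cuts lie in the same interval of depth $i$ or in adjacent ones, and these intervals have level at least $i$. Thus $\gamma$ is uniformly continuous on the dense set $C$, and it extends continuously to $[0,1]$.

The identity $\gamma(t_j+\lambda_jx)=t_j'+\lambda_j'\gamma(x)$ holds on $C$, and hence on $[0,1]$. Integrating over the $k$ children of $[0,1]$ gives

$$\Bigl(1-\sum_j\lambda_j\lambda_j'\Bigr)\int_0^1\gamma(x)\,dx\ =\ \sum_{i<j}\lambda_i'\lambda_j .$$

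The same function $\gamma$ satisfies the corresponding equation for $e$, and the left side is the same in both equations. Swapping adjacent entries $p\ne q$ changes the right side by

$$\pm\bigl(\beta'^{-p}\beta^{-q}-\beta'^{-q}\beta^{-p}\bigr).$$

This is nonzero because $|\beta'|\ne\beta$, a contradiction. ∎

**Proof of Theorem 6.2.** The first claim is a case of Theorem 4.5. For the second, note that $C(e)=\{1-x:x\in C(d)\}$, and put $\alpha=1/\beta$.

*Five candidates.* By Siegel's theorem [16], the smallest Pisot number is the real root $\theta$ of $x^3-x-1$. It satisfies $\theta^{-2}+\theta^{-3}=\theta^{-1}+\theta^{-5}=1$, as in Example 4.4. By Theorem 6.1, provability requires $\beta\ge\theta$, that is, $\theta^{-p}+\theta^{-q}\ge1$. This leaves $(1,2)$, $(1,3)$, $(1,4)$, $(1,5)$ and $(2,3)$.

*Two of them fail.* Example 4.4 excludes $(2,3)$. For $(1,4)$, we have $f_1(x)=\alpha x$ and $f_2(x)=\alpha+\alpha^4x$. Since $\alpha^2$ is a $d$-cut, $1-\alpha^2$ is an $e$-cut. Moreover,

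$$(1-\alpha^2)(1-\alpha^5)-\alpha^3=(\alpha^4+\alpha-1)(\alpha^3-\alpha-1)=0 .$$

So $1-\alpha^2=f_1f_1(y)$, where $y=\alpha/(1-\alpha^5)\in(0,1)$ is the fixed point of $f_2f_1$. This point is interior to $f_1f_1(f_2f_1)^n[0,1]$ for every $n$, so it is not a $d$-cut. Theorem 4.3 applies.

*Three of them succeed.* For $p=1$ and $q=2,3,5$, the polynomial $\chi$ is respectively

$$x^2-x-1,\qquad x^3-x^2-1,\qquad (x^3-x-1)(x^2-x+1).$$

All three are almost irreducible, since $x^2-x+1$ divides $x^6-1$.

A number $\beta$ has *property (F)* if every point of $\mathbb Z[1/\beta]\cap[0,1)$ reaches 0 under iteration of $\tau(x)=\beta x\bmod1$. The golden ratio has this property [8]. So does every cubic Pisot number with minimal polynomial $x^3-ax^2-bx-1$, where $a\ge0$ and $-1\le b\le a+1$ [1, Theorem 3]. These two results cover our three values of $\beta$.

On $[0,\alpha)$ we have $T_d=\tau$. On $[\alpha,1)$ we have $0\le x-\alpha<\alpha^q$, so $T_d(x)=\beta^q(x-\alpha)=\tau^q(x)$. Since $\tau$ fixes 0, property (F) gives $C(d)=\mathbb Z[1/\beta]\cap[0,1]$. This set is invariant under $x\mapsto1-x$. Hence $C(d)=C(e)$, and Theorem 5.2 applies. ∎

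**Proof of Theorem 6.3.** Let $a=3K$. With exponents denoting repetition, take

$$d=(1)^{2a}\,(2)^{2a+1},\qquad e=(1,2)^a\,(2)\,(2,1)^a .$$

Then $\beta=2a+1$, and $\chi=(x-\beta)(x+1)$ is almost irreducible.

We show that both sets of cuts equal $\mathbb Z[1/\beta]\cap[0,1]$. They are contained in this set. For $j\ge2$, both $T_d$ and $T_e$ map multiples of $\beta^{-j}$ to multiples of $\beta^{1-j}$. So it suffices to show that every point $i/\beta$ is a cut. For $d$, these points are endpoints of children of $[0,1]$.

For $e$ and $1\le i\le a$, the $i$-th entry equal to 1 gives the interval of length $1/\beta$ that starts at $(i-1)/\beta+(i-1)/\beta^2$. This interval contains $i/\beta$, and normalizing by it sends $i/\beta$ to $1-(i-1)/\beta$. The distance from $1/2$ thus grows by exactly $1/\beta$. Since $e$ is a palindrome, the same holds for $a<i\le2a$. Repeating this step, every point $i/\beta$ reaches 0 or 1, so it is an $e$-cut. By Theorem 5.2, the instance is provable.

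Now let $y=a/\beta$, which has distance $1/(2\beta)$ from $1/2$. It needs $a$ of these steps to reach 0 or 1. So it is interior to $e$-intervals of every level $1,\dots,a-1$. It is also the right endpoint of $d$-intervals of levels $1,3,\dots,2K-1$.

These $K$ intervals for $d$, together with the $e$-intervals around $y$ of levels $2K-1,\dots,3K-2$, satisfy the hypotheses of Lemma 4.2. Hence every product that has a proof has crossing number at least $K$. ∎
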